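# Uniform small ball probabilities on convex sets of functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rates of convergence in functional regression are often expressed through a single function ψ such that every ball of radius h centered in the covariate space F has probability comparable to ψ(h). We determine, up to asymptotic equivalence of log ψ, which functions can occur when F is an infinite-dimensional convex subset of a Hilbert space. They are those for which log(1/ψ(e^{−u})) is asymptotic to a superlinear convex function of u with bounded second derivative. In particular such sets exist, the largest possible order of log(1/ψ(h)) is log²(1/h), and processes of exponential type are excluded.

## 1. Introduction

Let X be a random element of a semi-metric space (F, d), and write φ_x(h) = P(d(X, x) ≤ h) for its small ball probability at x. This function governs nonparametric regression on X [7]. For instance, in the almost sure bound of Lian [10] for the k-nearest neighbor (k-NN) estimate with functional responses, the bias is a power of φ_x^{-1}(2k/n).

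To obtain one rate for all x, it is natural to require

$$c_1\psi(h)\le \varphi_x(h)\le c_2\psi(h),\qquad x\in F,\ h>0. \tag{1.1}$$

Conditions of this form are standard in work on uniform convergence [6], and [10] observes that (1.1) makes F totally bounded. The same paper remarks that curves from a smoothness class typically give processes of exponential type, for which log(1/φ_x(h)) grows like a power of 1/h. Smoothness classes are usually convex. This suggests a question: can an infinite-dimensional convex set satisfy (1.1), and if so, with which ψ?

Earlier results point towards a negative answer. If ψ(2h) ≤ Cψ(h), the covering numbers of F grow polynomially, so a convex F is finite-dimensional. Azaïs and Fort [1], whose note is closest to our question, pointed out that a small ball hypothesis in common use forces finite dimension. Delaigle and Hall [4], working with independent principal component scores, showed that functional data generally have no density in the small ball sense. Measures with c₁ = c₂ have been studied in geometric measure theory [3, 8]. More recently, Matt, Riegler and Voigtlaender [11] constructed measures on prescribed sets whose balls satisfy upper bounds. To our knowledge, none of these works decides whether (1.1) can hold on a convex set when ψ is unrestricted.

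We show that in Hilbert space it can, but only within a narrow range, which we characterize. The function ψ may decay like exp{−c log²(1/h)} and no faster. The obstruction needs no independence, Gaussianity or regularity of ψ. The examples are infinite Minkowski sums of Euclidean balls of increasing dimension.

Some of our tools are borrowed. Integrating a Gaussian kernel against a uniformly distributed measure is a device from [8]. The parallelogram law is applied to Gaussian sums over lattices in [12]. The greedy choice of simplices in the proof of Theorem 3 is familiar from reduced basis methods [2].

## 2. Small ball probabilities and their possible rates

We write g₁ ∼ g₂ if g₁/g₂ → 1. The dimension of a convex set is that of its affine hull.

**Assumption 1.** X takes values in a convex subset F of a separable real Hilbert space, and d(x, x′) = ‖x − x′‖.

After points at distance zero are identified, this covers the usual semi-metrics based on L² distances between derivatives or projections.

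**Assumption 2.** Condition (1.1) holds for a positive nondecreasing function ψ and constants 0 < c₁ ≤ c₂ < ∞.

If (1.1) holds for all small h, it extends to all h after changing the constants and making ψ constant for large h.

Our first result needs less than Assumption 2. Let X′ be an independent copy of X, and put $\bar\varphi(h)=P(d(X,X')\le h)$, which is positive by separability.

**Theorem 1.** *Suppose that Assumption 1 holds and that, for some Λ < ∞,*

$$\sup_{x\in F}\varphi_x(h)\le\Lambda\bar\varphi(h)\quad\text{for all }h>0. \tag{2.1}$$

*Then*

$$\limsup_{h\to0}\frac{\log(1/\bar\varphi(h))}{\log^2(1/h)}\le\frac{2\log\Lambda}{(\log2)^2}.$$

*In particular, under Assumptions 1 and 2 this bound holds for ψ, with Λ = c₂/c₁.*

Condition (2.1) also holds if the upper bound in (1.1) is valid on F and the lower bound only on a set of positive probability. In that case F may be the whole Hilbert space.

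For the converse, let e₁, e₂, … be the standard basis of ℓ². Identify ℝ^j with the span of e₁, …, e_j, and let B_j be its closed unit ball.

**Theorem 2.** *Let 0 < a_{j+1} ≤ a_j/200 for all j ≥ 1. The infinite-dimensional compact convex set*

$$F=\Big\{\sum_{j\ge1}a_jy_j:\ y_j\in B_j\Big\}\subset\ell^2$$

*carries a distribution satisfying Assumption 2, with*

$$\log(1/\psi(e^{-u}))\sim\sum_{j\ge1}(u+\log a_j)_+\qquad(u\to\infty).$$

Taking a_j = 200^{−j} gives log(1/ψ(h)) ∼ log²(1/h)/(2 log 200), so the order in Theorem 1 is attained. The next result describes all the possibilities.

**Theorem 3.** *For a positive function g on [0, ∞), the following are equivalent.*

*(a) There are an infinite-dimensional F and a distribution satisfying Assumptions 1 and 2 with log(1/ψ(e^{−u})) ∼ g(u) as u → ∞.*

*(b) There are M < ∞ and a C² function G ∼ g with 0 ≤ G″ ≤ M and G′(u) → ∞.*

The shape of F matters as well as its size. For example, no infinite-dimensional ellipsoid can replace the set in Theorem 2, however fast its axes decay. This is a case of the following result, which does not use Assumption 1 and also applies to Sobolev balls with integrability exponent in (1, ∞).

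**Theorem 4.** *Let F be the closed unit ball of an infinite-dimensional separable reflexive Banach space V, and let d be induced by any continuous norm on V. Then no distribution on F satisfies Assumption 2.*

We now return to regression. As in [10], let Y = R(X) + ε take values in a separable Hilbert space. Suppose that R is bounded and α-Hölder, and that ε is centered, independent of X, and satisfies P(‖ε‖ > a) ≤ exp(−Ca^p) for all a > 0 and some C, p > 0.

**Corollary 1.** *Under Assumptions 1 and 2, there are c, C > 0 such that the ordered covariance eigenvalues of X satisfy λ_m ≤ Ce^{−cm}. In the regression model above, the simple k-NN estimate based on n independent observations, with k = ⌊√n⌋, satisfies for each x ∈ F*

$$\|\hat R(x)-R(x)\|=O\big(e^{-c\sqrt{\log n}}\big)\quad\text{almost surely.}$$

Thus, under these assumptions, the convergence is faster than every power of 1/log n.

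For processes of exponential type, even the constant in the exponent cannot be uniform over F. In the Gaussian case, differences between fixed and random centers were studied by Dereich [5].

**Proposition 1.** *Suppose that Assumption 1 holds and that, for some τ, A₁, A₂ > 0,*

$$\exp\{-(A_1+o(1))h^{-\tau}\}\le\varphi_x(h)\le\exp\{-(A_2+o(1))h^{-\tau}\}$$

*as h → 0, uniformly in x ∈ F. Then, with β = τ/(τ+2),*

$$A_1/A_2\ge\{\cosh(\beta\log2)\}^{1/(1-\beta)}>1.$$

**Remark 1.** Convexity cannot be dropped from Theorem 1. Let X = (j^{-1}e^{iθ_j})_{j≥1}, with independent uniform phases θ_j, and let F be its support in complex ℓ². Coordinatewise rotations show that φ_x does not depend on x ∈ F. Using the coordinates j ≤ 1/h, we get

$$\varphi_x(h)\le e\,E\exp(-\|X-x\|^2/h^2)\le e^{1-c/h},\qquad h\le1.$$

**Remark 2.** The factor log Λ in Theorem 1 has the right order for large Λ. The proof of Theorem 3 shows that taking q independent copies of the example with a_j = 200^{−j} raises c₂/c₁ to at most its q-th power, while asymptotically multiplying log(1/ψ) by q.

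## 3. Proofs

Constants c and C may depend on the distribution and may change from line to line. For t > 0 define

$$Z_x(t)=Ee^{-t\|X-x\|^2}=\int_0^\infty\varphi_x(h)\,2th\,e^{-th^2}dh,\qquad Z(t)=Ee^{-t\|X-X'\|^2}.$$

The same integral with $\bar\varphi$ in place of φ_x gives Z(t). We also put

$$f(u)=-\log\bar\varphi(e^{-u}),\qquad L(u)=-\log Z(e^{2u}),\qquad L_j=-\log Z(2^j)\quad(j\in\mathbb Z).$$

These are nonnegative and nondecreasing. Under Assumption 2, f(u) = log(1/ψ(e^{−u})) + O(1).

**Lemma 1.** *Under Assumption 1, Z(t)² ≤ Z(t/2) sup_{x∈F} Z_x(2t).*

*Proof.* Let X, X′, X″ be independent copies and let $\bar X=(X+X')/2$, which lies in F. The parallelogram law gives

$$\|X-X''\|^2+\|X'-X''\|^2=\tfrac12\|X-X'\|^2+2\|X''-\bar X\|^2.$$

Apply Jensen's inequality, and condition first on X″ and then on (X, X′):

$$Z(t)^2\le E\big[Z_{X''}(t)^2\big]=Ee^{-t\|X-X''\|^2-t\|X'-X''\|^2}=E\big[e^{-t\|X-X'\|^2/2}Z_{\bar X}(2t)\big].$$

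The claim follows. ∎

**Lemma 2.** *Suppose that Assumption 1 and (2.1) hold, and let κ = log Λ. Then*

$$L_{j+1}-2L_j+L_{j-1}\le\kappa,\qquad j\in\mathbb Z. \tag{3.1}$$

*If moreover f(u) → ∞, then f ∼ L, f(u+s) ∼ f(u) for each fixed s, and $f(u+\sqrt{f(u)})=O(f(u))$.*

*Proof.* Condition (2.1) gives Z_x ≤ ΛZ on F, so (3.1) follows from Lemma 1.

Let Δ = L_{j+1} − L_j. By (3.1) and monotonicity, L_{j+1−i} − L_{j−i} ≥ (Δ − iκ)₊ for all i ≥ 0. Summing over i and using nonnegativity gives Δ² ≤ 2κL_{j+1}. Hence $\sqrt{L_{j+1}}-\sqrt{L_j}\le\sqrt{2\kappa}$, and so

$$\sqrt{L(u+s)}\le\sqrt{L(u)}+C(1+s),\qquad s\ge0. \tag{3.2}$$

For all t, h > 0 we have

$$e^{-th^2}\bar\varphi(h)\le Z(t)\le\bar\varphi(h)+e^{-th^2}.$$

Take h = e^{−u}, with t = h^{−2} on the left and t = (1+f(u))h^{−2} on the right. This gives

$$L(u)-1\le f(u)\le\log2+L\big(u+\tfrac12\log(1+f(u))\big).$$

If f → ∞, these inequalities and (3.2) yield f ∼ L. The other two assertions then follow from (3.2). ∎

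*Proof of Theorem 1.* There is nothing to prove if f is bounded. Otherwise, summing (3.1) twice gives L_j ≤ κj²/2 + O(j) as j → ∞. Take j = ⌈2u/log 2⌉ and use f ∼ L. Finally, Assumption 2 gives $c_1\psi\le\bar\varphi\le c_2\psi$, and hence (2.1) with Λ = c₂/c₁. ∎

Let N(h) be the least number of closed balls of radius h, with centers in the ambient space, needed to cover F. In any normed space, Assumption 2 implies

$$\frac1{c_2\psi(2h)}\le N(h)\le\frac1{c_1\psi(h/2)}. \tag{3.3}$$

For the first inequality, a ball of radius h that meets F lies in a ball of radius 2h centered in F. The second is the packing argument of [10]. The next lemma expresses f through the geometry of F.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let x₀ ∈ F, let (e_j) be orthonormal, and let b₁ ≥ b₂ ≥ … > 0 tend to zero. Suppose that, for every m ≥ 1,*

*(i) F contains an m-simplex of volume at least b₁⋯b_m/m!;*

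*(ii) every point of F is within 2b_m of x₀ + span(e₁, …, e_{m−1}).*

*Then*

$$f(u)\sim S(u):=\sum_j(u+\log b_j)_+,\qquad m(u):=\#\{j:b_j>e^{-u}\}=O\big(\sqrt{f(u)}\big).$$

*Proof.* Since F is infinite, N(h) → ∞. By (3.3) and Lemma 2, f → ∞ and log N(e^{−u}) ∼ f(u).

A ball of radius h meets an m-dimensional affine space in a set of volume at most (2h)^m. Thus (i) gives

$$\log N(e^{-u})\ge\sum_{j\le m}(u+\log b_j)-m\log(2m),\qquad m\ge1. \tag{3.4}$$

Apply this at $u+\sqrt{f(u)}$ with m = min{m(u), ⌊f(u)⌋}. By Lemma 2, for large u,

$$m\big\{\sqrt{f(u)}-\log(2f(u))\big\}\le Cf(u).$$

Hence $m=O(\sqrt{f(u)})$, which forces m = m(u) for large u. Applying (3.4) at u with this m gives S(u) ≤ (1+o(1))f(u).

For the reverse inequality, let h = e^{−u} and m = m(u). By (ii), every x ∈ F satisfies |⟨x−x₀, e_j⟩| ≤ 2b_j and lies within 2h of x₀ + span(e₁, …, e_m). A grid of mesh h/√m in these coordinates gives

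$$N(3h)\le\prod_{j\le m}\frac{5\sqrt m\,b_j}{h}.$$

Therefore (1+o(1))f(u) ≤ S(u) + m log(5√m) = S(u) + o(f(u)). ∎

*Proof of Theorem 2.* The set F is convex, and it is compact as a continuous image of ∏B_j. Let P_m be the projection onto ℝ^m, and put

$$F_m=\sum_{j\le m}a_jB_j,\qquad r_m=\sum_{j>m}a_j\le2a_{m+1},\qquad \delta_m(z)=\operatorname{dist}(P_mz,F_m),$$

with δ₀ = 0. Every x ∈ F is within r_m of F_m, so

$$\delta_m(x)\le r_m,\qquad\|x-P_mx\|\le r_m. \tag{3.5}$$

Since F_{m−1} ⊂ ℝ^{m−1} and F_m = F_{m−1} + a_mB_m, we have the recursion

$$\delta_m(z)=\Big(\sqrt{\delta_{m-1}(z)^2+z_m^2}-a_m\Big)_+. \tag{3.6}$$

The rest of the proof has four steps.

**Step 1:** *There are a probability measure μ on F and numbers ρ_m > 0 such that, for every m and every Borel set A ⊂ ℝ^m,*

$$\rho_m\operatorname{vol}_m(A\cap F_m)\le\mu(P_m^{-1}A)\le\rho_m\operatorname{vol}_m(A). \tag{3.7}$$

Let μ_J be normalized Lebesgue measure on F_J, and fix m < J. The section of F_J over z ∈ ℝ^m consists of those (z_{m+1}, …, z_J) for which δ_J = 0. By (3.6), this section depends on z only through δ_m(z), and it shrinks as δ_m(z) increases. The marginal density of μ_J on ℝ^m therefore takes its maximum value ρ_{m,J} at every point of F_m. In particular, ρ_{m,J} ≤ 1/vol_m(F_m).

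Choose a subsequence along which μ_J converges weakly to some μ on F and ρ_{m,J} → ρ_m for every m. Testing against nonnegative continuous functions with compact support gives (3.7). Its upper bound shows that ρ_m > 0.

**Step 2:** *For every x ∈ ℓ² and m ≥ 1, there are a unit vector v_m ∈ ℝ^m and a positive semidefinite quadratic form Q_m on ℝ^m, with tr Q_m ≤ 4/a_m, such that*

$$\delta_m(x+w)\le\big(\delta_m(x)+\langle v_m,w\rangle+Q_m(w)\big)_+,\qquad w\in\mathbb R^m. \tag{3.8}$$

We first record a Euclidean inequality. If p = θAη, where A > 0, 0 ≤ θ ≤ 1 and ‖η‖ = 1, then

$$\|p+\zeta\|\le A+\langle\eta,\zeta\rangle+\|\zeta\|^2/A. \tag{3.9}$$

Indeed, with s = ⟨η, ζ⟩,

$$\|p+\zeta\|\le\frac A2+\frac{\|p+\zeta\|^2}{2A}=A+s+\frac{\|\zeta\|^2}{2A}-(1-\theta)s-\frac A2(1-\theta^2).$$

As 1−θ² ≥ (1−θ)², the last two terms sum to at most s²/(2A) ≤ ‖ζ‖²/(2A).

For m = 1, apply (3.9) with p = x₁, ζ = w₁ and A = max(|x₁|, a₁). This gives (3.8) with Q₁(w) = w₁²/a₁.

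For m ≥ 2 we use induction, regarding Q_{m−1} as a form on ℝ^m that ignores the last coordinate. Set

$$p=(\delta_{m-1}(x),x_m),\qquad\zeta=(\langle v_{m-1},w\rangle,w_m),\qquad A=\max(\|p\|,a_m).$$

Let η = (η₁, η₂) be the direction of p, chosen arbitrarily if p = 0. The induction hypothesis and the triangle inequality give

$$\sqrt{\delta_{m-1}(x+w)^2+(x_m+w_m)^2}\le\|p+\zeta\|+Q_{m-1}(w).$$

Also A − a_m = δ_m(x). Hence (3.6) and (3.9) yield (3.8) with

$$v_m=\eta_1v_{m-1}+\eta_2e_m,\qquad Q_m(w)=Q_{m-1}(w)+\frac{\langle v_{m-1},w\rangle^2+w_m^2}{a_m}.$$

The vector v_m has unit length, and tr Q_m ≤ 2∑_{j≤m}1/a_j ≤ 4/a_m.

**Step 3:** *The measure μ satisfies Assumption 2.*

The numbers h_m = √m a_m/200 decrease to zero. Given h ≤ h₁, choose m with h_{m+1} < h ≤ h_m and put σ = h/√m. Then

$$a_{m+1}/200\le\sigma\le a_m/200.$$

Writing ω_m = vol_m(B_m), we get from (3.7)

$$\varphi_x(h)\le\rho_m\omega_mh^m,\qquad x\in F. \tag{3.10}$$

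For the lower bound, fix x ∈ F, and let v = v_m and Q = Q_m be as in Step 2. Put D = 2·10⁶ and take h small enough that m ≥ 2D. Let W be uniform on h′B_m, where

$$h'^2=h^2-D\sigma^2=h^2(1-D/m).$$

The covariance of W is at most σ²I. By Markov's inequality, the event

$$\Omega=\{|\langle v,W\rangle|\le2\sigma,\ Q(W)\le16\sigma^2/a_m\}$$

has probability at least 1/2.

Set b = 2r_m + 6σ and w = W − bv. Note that b ≤ a_m/20 and Q(w) ≤ 2Q(W) + 2b² tr Q. On Ω, (3.5) therefore gives

$$\delta_m(x)+\langle v,w\rangle+Q(w)\le r_m+2\sigma-b+\frac{32\sigma^2+8b^2}{a_m}\le r_m+3\sigma-\frac b2=0.$$

By (3.8), P_mx + w ∈ F_m.

Moreover, r_m ≤ 400σ and b ≤ 806σ. So on Ω every z ∈ F with P_mz = P_mx + w satisfies

$$\|z-x\|^2\le\|w\|^2+4r_m^2\le h'^2+4b\sigma+b^2+4r_m^2\le h^2.$$

The values of P_mx + w on Ω thus form a subset of F_m, of volume at least ω_m h′^m/2, whose preimage in F lies within distance h of x. By (3.7),

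$$\varphi_x(h)\ge\tfrac12(1-D/m)^{m/2}\rho_m\omega_mh^m\ge\tfrac12e^{-D}\rho_m\omega_mh^m.$$

Together with (3.10), this proves (1.1) for small h with ψ(h) = sup_{x∈F} φ_x(h). For the remaining h, monotonicity bounds φ_x(h) below by a positive constant, uniformly in x.

**Step 4:** *The asymptotic formula holds.*

The set F contains the simplex with vertices 0, a₁e₁, …, a_me_m. By (3.5), it lies within r_{m−1} ≤ 2a_m of ℝ^{m−1}. Lemma 3 therefore applies with x₀ = 0 and b_j = a_j. ∎

*Proof of Theorem 3.* Assume (a), and choose any x₀ ∈ F. Given x₀, …, x_{m−1}, let 2b_m be the supremum over F of the distance to their affine hull, and choose x_m ∈ F at distance at least b_m from that hull. The b_m are nonincreasing. They are positive because F is infinite-dimensional, and they tend to zero because F is totally bounded.

Orthonormalizing the vectors x_j − x₀, we see that Lemma 3 applies. Hence g ∼ f ∼ L ∼ S, where S is convex and S(u)/u → ∞.

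Let (L*_j)_{j≥0} be the greatest convex minorant of (L_j)_{j≥0}. For each ε ∈ (0, 1) and a suitable C_ε, the sequence (1−ε)S(j log √2) − C_ε is a convex minorant. Therefore L*_j ∼ L_j.

If the second difference of L* at some j ≥ 1 is positive, then L*_j = L_j, since otherwise L*_j could be increased. At such a j, this second difference is at most that of L. By (3.1), all second differences of L* thus lie in [0, κ].

Interpolate L* linearly between the nodes j log √2. Average its translates by s ∈ [0, 1] against a smooth probability density supported in (0, 1). The resulting function G is smooth and convex, has bounded second derivative, and satisfies G ∼ L by Lemma 2. Since G(u)/u → ∞, we also have G′ → ∞. This proves (b).

Now assume (b), where necessarily M > 0. Choose an integer q > max{M log 200, G′(0)}, and let u_j be the first point at which G′(u_j) = qj. Then u_{j+1} − u_j ≥ q/M > log 200. Theorem 2 with a_j = e^{−u_j} gives a set F and a measure μ for which

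$$f(u)\sim\sum_j(u-u_j)_+=G(u)/q+O(u)\sim G(u)/q.$$

The middle equality holds because the sum has derivative ⌊G′(u)/q⌋ for almost every u > u₁.

Equip F^q with the Hilbert direct sum distance and the measure μ^{⊗q}. By Fubini's theorem and (1.1), changing one of the q components of the center of a ball changes its probability by at most a factor c₂/c₁. So the product satisfies Assumption 2 with ratio (c₂/c₁)^q.

The probability of the ball of radius h centered at (x₁, …, x_q) lies between ∏φ_{x_i}(h/√q) and ∏φ_{x_i}(h). For h = e^{−u}, Lemma 2 shows that its negative logarithm is asymptotic to qf(u) ∼ g(u). ∎

*Proof of Theorem 4.* Suppose that Assumption 2 holds. The sets F and y + F/8, for y ∈ V, are weakly compact in V. They are therefore weakly compact, and hence closed, in the completion of (V, d).

Since V is separable, countably many of the sets y + F/8 cover F. By Baire's theorem, one of them contains {z ∈ F : d(z, x) ≤ r} for some x ∈ F and r > 0. This set can then be covered by N(8h) balls of radius h, each of probability at most c₂ψ(2h). Thus (3.3) gives

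$$c_1\psi(r)\le\frac{c_2\psi(2h)}{c_1\psi(4h)},\qquad h>0.$$

So ψ(4h) ≤ Cψ(2h), and (3.3) yields N(h) = O(h^{−s}) as h → 0 for some finite s. But F contains an m-dimensional ball for every m, so liminf_{h→0} h^mN(h) > 0 for every m. This is a contradiction. ∎

*Proof of Corollary 1.* The eigenvalue bound is trivial if F is finite-dimensional. Otherwise take the b_m from the proof of Theorem 3. Lemma 3 and Theorem 1 give m(u) = O(u), so b_m ≤ Ce^{−cm}. By condition (ii) of Lemma 3 and the min–max principle, λ_m ≤ 4b_m².

For the regression estimate, Theorem 2 and Corollary 1 of [10] state that, when k/n → 0 and k/log n → ∞,

$$\|\hat R(x)-R(x)\|=O\big([\varphi_x^{-1}(2k/n)]^\alpha+(\log n)^{1+1/p}k^{-1/2}\big)\quad\text{almost surely,}$$

where φ_x^{-1}(s) = inf{h : φ_x(h) ≥ s}. Our Theorem 1 gives φ_x(h) ≥ exp{−C log²(1/h)} for small h. Hence $\varphi_x^{-1}(2k/n)\le e^{-c\sqrt{\log n}}$ for k = ⌊√n⌋ and large n. ∎

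*Proof of Proposition 1.* We have min_h(Ah^{−τ} + th²) = K_τA^{1−β}t^β, where K_τ > 0 depends only on τ. Laplace's method, applied to the integral defining Z_x, gives

$$(1+o(1))K_\tau A_2^{1-\beta}t^\beta\le-\log Z_x(t)\le(1+o(1))K_\tau A_1^{1-\beta}t^\beta$$

as t → ∞, uniformly in x ∈ F. Averaging over x gives the same bounds for Z. Lemma 1 now yields

$$2A_1^{1-\beta}\ge(2^\beta+2^{-\beta})A_2^{1-\beta},$$

which is the claim. ∎

## 4. Discussion

Lemma 1 uses the Hilbert structure only through the inequality

$$d(z,x)^2+d(z,x')^2\ge2d(z,\bar x)^2+\tfrac12d(x,x')^2,$$

where $\bar x$ is the midpoint of x and x′. Theorem 1 and Proposition 1 therefore hold, with the same proofs, in every separable CAT(0) space.

Uniform convergence results such as those of [6, 9] impose (1.1) only on a chosen set of centers, which may be nonconvex or have probability zero. Our results do not rule out that formulation. They do restrict its extension to a convex set carrying the whole distribution, as one might want when predicting at a new random curve.

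Two questions remain open. We do not know whether the log²(1/h) bound holds for all convex subsets of all Banach spaces; Theorem 4 treats only unit balls of separable reflexive spaces. Also, Theorem 3 characterizes the possible rates but not the sets that realize them. Theorems 2 and 4 suggest that a description of those sets must involve the shape of the boundary at every scale.
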